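# NEGATIVE-RATIO REGION DETECTION: A BICRITERIA APPROXIMATION SCHEME FOR ONE SURFACE IN 3-D, AND HARDNESS FOR TWO SURFACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu's algorithms for optimal-ratio region detection search the upper convex hull of the (volume, net-cost) points of all regions. We ask what happens when the optimal ratio is negative, as it is whenever one minimizes a positive boundary cost divided by a concave function of the volume. The optimum may then lie beneath the hull.

Consider the regions under one heightfield surface in a 3-D grid of $n$ voxels, with arbitrary side lengths, smoothness parameters and integer costs. For every fixed $\varepsilon>0$, we compute in deterministic polynomial time a list that approximates every such region: the volume is matched within $\varepsilon n$, and the shortfall from the maximum net-cost grows by a factor of at most $1+\varepsilon$. Hence a negative ratio can be brought within a factor $1+\varepsilon$ of the best ratio among regions of volume between $\varepsilon n$ and $(1-\varepsilon)n$. This extends the Fox–Klein–Mozes scheme for planar bisection to a class of directed graphs that excludes no minor. The key fact is that two walks through a common voxel column can be switched in at least one direction.

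For two coupled surfaces in 3-D, and for one surface in 4-D, we show that the negative-ratio problem is NP-hard. It has no such scheme unless $\mathrm{NP}\subseteq\bigcap_{\iota>0}\mathrm{BPTIME}(2^{s^\iota})$, where $s$ is the input size.

**Keywords:** Optimal-ratio region detection; closed set; volume constraint; planar separator; approximation scheme

## 1. Introduction

Segmentation criteria often divide the cost of a boundary by a function of the enclosed volume, to discourage very small and very large regions. Normalized cuts [16] are a familiar example. We study such criteria for regions bounded by terrain-like surfaces, in the model that Wu [17] introduced for layered medical images.

Let $\Gamma=[1..N_1]\times\dots\times[1..N_d]$ be a grid of $n$ voxels, and let $\mathcal D$ be its projection onto the first $d-1$ coordinates. Write $\mathbf x_z$ for the voxel at height $z$ over $\mathbf x\in\mathcal D$. A *heightfield surface* is a map $S:\mathcal D\to[1..N_d]$ that changes by at most $\Delta_i$ under a unit step in coordinate $i$. It bounds the *smooth lower-half region* $\{\mathbf x_z:z\le S(\mathbf x)\}$. Two surfaces with $\delta^l\le S_2-S_1\le\delta^u$ enclose the *coupled-surfaces-bounded region* $\{\mathbf x_z:S_1(\mathbf x)\le z\le S_2(\mathbf x)\}$.

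Each voxel has an integer on-surface cost $b$ and an integer in-region cost $c$. The *net-cost* $\beta(R)$ is the sum of $b$ over the bounding surfaces plus the sum of $c$ over $R$. Given a non-negative concave function $g$, the **optimal-ratio region detection (ORD)** problem is to maximize $\alpha(R)=\beta(R)/g(|R|)$ over one of the two classes of regions.

Wu solves this problem by constructing the upper convex hull of the points $(|R|,\beta(R))$ with minimum cuts. The proof that the optimum lies on the hull [17, Lemma 1] uses the concavity of $\alpha^*g$, where $\alpha^*$ is the optimal ratio. It therefore tacitly assumes $\alpha^*\ge0$.

This assumption matters. In a $4\times4\times4$ grid with $\Delta_1=\Delta_2=0$, let the four flat surfaces have net-costs $-10,-11,-10,-10$ from bottom to top, and let $g(k)=\sqrt{k(n-k)}$. A negative number divided by zero is read as $-\infty$. The second surface is optimal, and its point lies strictly beneath the hull.

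We call the case in which all net-costs are negative the **negative-ratio ORD** problem. It is exactly the problem of minimizing a positive cost divided by $g$. Our question is whether the points beneath the hull can still be reached efficiently.

No probe of the hull finds these points. One could instead guess the surface on a coarse subgrid of $\mathcal D$ and complete it by a minimum cut. This controls the volume within $\varepsilon n$, and it takes polynomial time when $\Delta_iN_i=O(N_d)$ for all $i$. In 3-D, however, it guesses about $\Delta_1\Delta_2N_1N_2/(\varepsilon N_3)^2$ heights. For a wide, thin layer, or for steep surfaces, this can amount to guessing the whole surface.

In this paper we show that the answer depends on the number of surfaces and on the dimension. Let $\beta_{\max}$ be the maximum net-cost, and call $f(R)=\beta_{\max}-\beta(R)$ the *deficiency* of $R$.

* For one surface in 3-D, every region can be matched within $\varepsilon n$ in volume, with deficiency larger by a factor of at most $1+\varepsilon$. The time is polynomial for fixed $\varepsilon$, whatever the side lengths and smoothness parameters (Theorem 2). This approximates the best negative ratio among regions of volume between $\varepsilon n$ and $(1-\varepsilon)n$ (Corollary 1).
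* For two surfaces in 3-D, or one in 4-D, the negative-ratio problem is NP-hard. Under the complexity assumption in the abstract, the guarantee of Corollary 1 is also impossible (Theorem 3).

Our algorithm makes $O(\log n)$ guesses to obtain a fractional solution whose undecided voxels are mostly far apart in a directed distance. A crossing property of heightfield surfaces then lets us use planar separators to split these voxels into small groups, which are rounded independently.

Previous work on this model finds points of the hull. The hull method comes from Asano *et al.* [2], and the closed set formulation from Wu and Chen [18] and Picard [14]. Parametric cuts with several constraints [10] likewise return hull points. Beneath the hull, the closest result we know is the bicriteria scheme of Fox, Klein and Mozes [5] for bisection of undirected planar graphs. Like the quotient cut algorithm of Park and Phillips [13], it works with cycles in the planar dual. Our graphs have no such dual: already for $\Delta_1=\Delta_2=1$ they contain large 3-D grids, and so exclude no minor. For general directed balanced cuts, an $O(\sqrt{\log n})$ pseudo-approximation is known [1]. For closed sets under a knapsack constraint, there is an approximation scheme for two-dimensional orders [8]. We adapt the layering of Lipton and Tarjan [11], the idea of removing correlation before rounding [3, 15], and the energy increment argument of Frieze and Kannan [6]. Our fragmentation lemma is in the spirit of separator theorems for string graphs [4].

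## 2. Our Algorithm for a Single Surface in 3-D

### 2.1. The closed set model

A vertex set $X$ of a digraph $G=(V,A)$ is *closed* if no arc leaves it. We say that $G$ is *stacked* over a planar graph $H$ if each vertex of $G$ is assigned to a vertex of $H$, called its *column*, so that:

* **(S1)** the ends of every arc lie in equal or adjacent columns;
* **(S2)** of any two vertices in the same column, one is reachable from the other.

By adding empty columns and edges, we may assume that $H$ is connected and has at least four vertices.

For a 3-D grid, let $V$ consist of the voxels of height at least 2. Add the arcs $\mathbf x_z\to\mathbf x_{z-1}$ and $\mathbf x_z\to\mathbf y_{z-\Delta_i}$, for $\mathbf y$ adjacent to $\mathbf x$ in coordinate $i$, whenever the head is in $V$. This digraph is stacked over the planar grid $\mathcal D$. Adding the bottom layer to a closed set $X$ gives a bijection with the smooth lower-half regions $R$. With
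$$w(\mathbf x_z)=b(\mathbf x_z)-b(\mathbf x_{z-1})+c(\mathbf x_z),$$
the difference $\beta(R)-w(X)$ is constant [17, 18].

We now work with any stacked digraph on $n\ge2$ vertices, with integer costs $w$ and a rational probability vector $\mu$ on $V$ that measures volume. Let $w_{\max}$ be the maximum cost of a closed set, and put $f(X)=w_{\max}-w(X)$.

Introduce two dummy vertices: $\bot$, which counts as a member of every closed set, and $\top$, which is a member of none. Let $\bar A$ consist of $A$ and the arcs $(v,\bot)$ and $(\top,v)$ for $v\in V$. For $p\in\mathbb R^V$, set $p_\bot=1$, $p_\top=0$, $f(p)=w_{\max}-w\cdot p$, and
$$s_e(p)=p_u-p_v\qquad\text{for } e=(v,u)\in\bar A .$$
Call $p$ a *fractional closed set* if $s_e(p)\ge0$ for all $e\in\bar A$. We identify sets with their indicator vectors.

**Lemma 1.** *One can compute in polynomial time rationals $\lambda_e\ge0$ such that $f(p)=\sum_{e\in\bar A}\lambda_es_e(p)$ for all $p$.*

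*Proof.* A fractional closed set is an average of its level sets, which are closed. So the affine function $f$ has minimum 0 subject to the inequalities $s_e\ge0$. An optimal dual solution of this linear program gives $\lambda$. ∎

Fix $\eta\le1/18$ with $1/\eta$ an integer, and put
$$\gamma=\eta^2/4,\qquad \ell=7/\eta^4,\qquad \kappa=1/(50\ell^3),\qquad \sigma=\eta^2\kappa^2/8 .$$

### 2.2. The crossing structure of the problem

Let $p$ be a fractional closed set. A *walk* in $G$ may traverse the arcs of $A$ in either direction; it does not use the dummy vertices. A forward step has length 0, and a backward step over $e$ has length $s_e(p)$. Let $\rho(u,v)$ be the least length of a walk from $u$ to $v$, or $\infty$ if there is none. Then $\rho$ obeys the triangle inequality, and $\rho(u,v)\ge p_u-p_v$.

**Lemma 2.** *Suppose a walk from $u$ to $v$ and a walk from $u'$ to $v'$ both have length at most $\gamma$ and visit a common column. Then $\rho(u,v')\le2\gamma$ or $\rho(u',v)\le2\gamma$.*

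*Proof.* Let the walks visit that column at $a$ and $a'$. By (S2), $\rho(a,a')=0$ or $\rho(a',a)=0$. In the first case go from $u$ through $a,a'$ to $v'$. The second case is symmetric. ∎

We also need a variant of the fundamental cycle lemma of [11] in which the paths from the root need not form a tree. Its proof is a standard kind of parity argument.

**Lemma 3.** *Give the vertices of $H$ non-negative weights of total $W$. Fix a root $r$ and, for each vertex $x$, a walk $Q_x$ in $H$ from $r$ to $x$. There are distinct $x,y,z$ such that deleting the vertices of $Q_x,Q_y,Q_z$ leaves only components of weight at most $W/2$.*

*Proof.* Add edges to make $H$ a triangulation of the sphere; this can only merge components. Call a component *heavy* if its weight exceeds $W/2$. Suppose that, for every face $xyz$, deleting $Q_x,Q_y,Q_z$ leaves a heavy component.

For an edge $xy$, let $C_{xy}$ be the set of edges used an odd number of times by the closed walk formed by $Q_x$, $xy$ and $Q_y$. All degrees in $C_{xy}$ are even. So there is a coloring $\chi_{xy}$ of the faces by $\mathbb Z_2$ that changes exactly across $C_{xy}$. Deleting $Q_x$ and $Q_y$ leaves a unique heavy component. No edge of $C_{xy}$ touches it, so all faces that touch it have the same color. Normalize this color to be 0.

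For a face $xyz$, the sum $\chi_{xy}+\chi_{yz}+\chi_{zx}$ changes exactly across the three edges of that face. It vanishes on the faces touching the heavy component left by $Q_x,Q_y,Q_z$, and $xyz$ is not one of them. Thus the sum is the indicator of the face $xyz$. Add these identities over all faces. Each $\chi_{xy}$ occurs twice, so we obtain $0=1$, a contradiction. ∎

The triple can be found by trying all triples. Now define the *undecided vertices* and the *near pairs* of $p$ by
$$F=\{v\in V:\eta<p_v<1-\eta\},\qquad E=\{(u,v)\in F\times F:\rho(u,v)\le2\gamma\}.$$
For a probability vector $\omega$ on $V$, call $p$ *$\omega$-scattered* if $\sum_{(u,v)\in E}\omega_u\omega_v\le\kappa^2$.

**Lemma 4.** *If $p$ is $\omega$-scattered, one can partition $F$ in polynomial time into possibly empty sets $Z,U_0,\dots,U_\ell$, each of $\omega$-measure at most $2/\ell$, such that $\rho(u,v)>\gamma$ whenever $u\in U_i$, $v\in U_j$ and $i\ne j$.*

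*Proof.* We discard vertices into $Z$ in three stages.

*Removing high degrees.* Define the degree of $u\in F$ as
$$\omega\{v:(u,v)\in E\}+\omega\{v:(v,u)\in E\}.$$
Discard the vertices of degree greater than $\kappa$. By Markov's inequality, they have measure at most $2\kappa$. Call the remaining vertices of $F$ *terminals*.

For every ordered pair of terminals with $\rho(u,v)\le\gamma$, fix a shortest walk $\pi_{uv}$, taking the trivial walk if $u=v$. Let $J$ be the undirected graph on the terminals that joins these pairs. A *link* is either the set of columns visited by some $\pi_{uv}$, or the pair of ends of an edge of $H$. By (S1), links are connected in $H$.

Every link $L$ has a *blocking set*: a set of terminals, of measure at most $4\kappa$, that contains an end of every $\pi_{u'v'}$ visiting $L$. If $L$ comes from $\pi_{uv}$, take the terminals in
$$\{v':(u,v')\in E\}\cup\{u':(u',v)\in E\}.$$
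This set works by Lemma 2, and it has measure at most $2\kappa$. If $L$ is an edge, then for each of its ends that is visited by some $\pi_{uv}$, take the set of one such walk.

*Layering.* Fix a root $r$ of $H$. The *level* of a column $x$ is the least $j$ for which there are columns $r=x_0,\dots,x_j=x$ with $x_{i-1}$ and $x_i$ in a common link $L_i$. Fix such a sequence for each $x$, and form $Q_x$ by joining $x_{i-1}$ to $x_i$ inside $L_i$. Levels within a link differ by at most one. Hence all columns of $L_i$ have level $i-1$ or $i$.

Discard the terminals whose columns have level in one residue class modulo $\ell$, chosen to have measure at most $1/\ell$. Each component $C$ of what remains of $J$ now has its levels strictly between $a$ and $a+\ell$, for some integer $a$. The walks $\pi_{uv}$ with $u,v\in C$ visit only levels in $[a,a+\ell]$. Among the links of any $Q_x$, they can therefore visit only those $L_i$ with $a\le i\le a+\ell+1$.

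*Splitting.* While some component $C$ has $\omega(C)>1/\ell$, apply Lemma 3, weighting each column by the measure of its vertices in $C$. The three walks are covered by their links, of which at most $3(\ell+2)\le6\ell$ lie in the range above. Discard from $C$ the blocking sets of these links, at a loss of at most $24\ell\kappa$. Every $\pi_{uv}$ between survivors of $C$, including the trivial walks, now avoids $Q_x,Q_y,Q_z$. So each new component has measure at most $\omega(C)/2$.

To count the splits, charge $\omega_u/\omega(C)$ to each $u\in C$ when $C$ is split. The measures of the split components containing $u$ exceed $1/\ell$ and at least halve each time. So $u$ is charged at most $2\ell\omega_u$, and there are at most $2\ell$ splits. In total,
$$\omega(Z)\le2\kappa+1/\ell+48\ell^2\kappa\le2/\ell .$$
Finally, group the components greedily, closing a group when its measure reaches $1/\ell$. This gives at most $\ell+1$ groups, each of measure at most $2/\ell$. ∎

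### 2.3. Rounding a fractional closed set

Rounding $p$ at one random threshold preserves the expected deficiency, but the volume may fluctuate widely. We give each group its own threshold, and interpolate between the groups by a directed form of McShane's extension formula [12].

**Lemma 5.** *Let $p$ be a fractional closed set with $f(p)\le B$. Let $Z,U_0,\dots,U_\ell$ partition $F$, with $\rho(u,v)>\gamma$ for $u,v$ in different sets $U_j$. Suppose that*
$$\mu(U_j)\le\eta^3\ \text{ for all }j,\qquad \mu(Z)\le\eta,\qquad \sum_{e\in\bar A\text{ with an end in }Z}\lambda_es_e(p)\le\eta^4B. \tag{1}$$
*Then, by examining $(n+1)^{\ell+3}$ sets, one can find a closed set $X$ with $|\mu(X)-\mu\cdot p|\le4\eta$ and $f(X)\le(1+15\eta)B$.*

*Proof.* Choose $t\in(0,\eta)$ and $\tau_0,\dots,\tau_\ell\in[\eta,1-2\eta]$ uniformly and independently. Put $\Lambda=2/\gamma=8/\eta^2$, and define
$$\xi_j(v)=\max_{u\in U_j}\bigl(p_u-\Lambda\rho(u,v)\bigr),$$
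$$\zeta(v)=\operatorname{median}\Bigl(p_v-1+2\eta,\ \max_j(\xi_j(v)-\tau_j),\ p_v-\eta\Bigr).$$
An empty maximum is $-\infty$. Let $X=\{v\in V:\zeta(v)>t\}$.

Each of the three arguments $\phi$ of the median satisfies $\phi(v')\ge\phi(v)-\Lambda\rho(v,v')$, and so does $\zeta$. Thus
$$0\le\zeta(u)-\zeta(v)\le\Lambda s_e(p)\qquad\text{for } e=(v,u)\in A .$$
It follows that $X$ is closed and, by the choice of $t$, that
$$\mathbb E\,s_e(X)\le8s_e(p)/\eta^3. \tag{2}$$
Inequality (2) also holds for an arc between $F$ and a dummy vertex, since such an arc has $s_e(p)>\eta$.

For $v\in U_j$ we have $\xi_j(v)=p_v$, because $\rho(u,v)\ge p_u-p_v$. For $i\ne j$ we have $\xi_i(v)<-1$. Hence $\zeta(v)=p_v-\tau_j$. Vertices with $p_v\le\eta$ are never in $X$, and those with $p_v\ge1-\eta$ always are. Since $\eta<\tau_j+t<1-\eta$, the rule
$$v\in X\iff p_v>\tau_j+t \tag{3}$$
holds both on $U_j$ and outside $F$, including at the dummy vertices.

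No arc joins two different groups, since a forward step has length 0. So if $e$ has no end in $Z$, both of its ends obey (3) for a common $j$, and $\mathbb E\,s_e(X)\le s_e(p)/(1-3\eta)$. With (1), (2) and Lemma 1, this gives
$$\mathbb E f(X)\le\frac{B}{1-3\eta}+8\eta B .$$

Now condition on $t$. By (3), each $v\notin Z$ lies in $X$ with probability within $2\eta$ of $p_v$. The variables $\mu(X\cap U_j)$ are independent, so $\mu(X\setminus Z)$ has variance at most $\sum_j\mu(U_j)^2\le\eta^3$. By Chebyshev's inequality, it is within $\eta$ of its conditional mean with probability at least $1-\eta$. In that event $|\mu(X)-\mu\cdot p|\le4\eta$. Since $f\ge0$, some outcome with this volume bound has
$$f(X)\le\frac{\mathbb Ef(X)}{1-\eta}\le(1+15\eta)B .$$

Finally,
$$X=\{p>1-2\eta+t\}\cup\Bigl(\{p>\eta+t\}\cap\bigcup_j\{\xi_j>\tau_j+t\}\Bigr).$$
This expression involves $\ell+3$ level sets of known functions, each with at most $n+1$ possibilities. We try all combinations. ∎

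### 2.4. Computing a scattered fractional closed set

Fix a target volume $k\in[0,1]$ and a budget $B>0$. Let $K_0$ be the polytope of pairs $z=(p,D)\in[0,1]^V\times[0,1]^{V\times V}$ such that $p$ is a fractional closed set, $f(p)\le B$, $|\mu\cdot p-k|\le\eta$, and
$$D_{uu}=0,\qquad 0\le D_{uv}-D_{uv'}\le s_e(p)\qquad\text{for all }u\in V,\ e=(v,v')\in A .$$
Summing along a walk shows that $D_{uv}\le\rho(u,v)$. A closed set $X$ with indicator $x$ defines a point $z^X$ by $p=x$ and $D_{uv}=x_u(1-x_v)$. This point is in $K_0$ if $f(X)\le B$ and $|\mu(X)-k|\le\eta$.

Given $\omega$, we use the possibly degenerate inner product
$$\langle z,z'\rangle=\sum_u\omega_up_up'_u+\sum_{u,v}\omega_u\omega_vD_{uv}D'_{uv},$$
and its first sum for vectors in $\mathbb R^V$. The next lemma shows that a point which is not scattered is separated from every integral point by one of a few linear tests.

**Lemma 6.** *Let $z=(p,D)\in K_0$, with $p$ not $\omega$-scattered. One can compute at most $2+2\sigma^{-4}$ vectors $a$, each with $\|a\|\le1$, such that for every closed set $X$ one of them satisfies $\langle a,z^X-z\rangle\ge\sigma^5$.*

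*Proof.* For $(u,v)\in E$ we have $p_u(1-p_v)-D_{uv}\ge\eta^2-2\gamma=\eta^2/2$. Sum the identity
$$p_u(1-p_v)-D_{uv}=\bigl[x_u(1-x_v)-D_{uv}\bigr]+(p_u-x_u)(1-p_v)+x_u(x_v-p_v)$$
over $E$, with weights $\omega_u\omega_v$. Write $E_u$ for the indicator of $\{v:(u,v)\in E\}$, and put $q_u=\langle E_u,\mathbf 1-p\rangle$. We obtain
$$4\sigma<\langle(0,\mathbf 1_E),z^X-z\rangle+\langle(-q,0),z^X-z\rangle+\sum_u\omega_ux_u\langle E_u,x-p\rangle . \tag{4}$$
Put $(0,\mathbf 1_E)$ and $(-q,0)$ on the list.

To handle the last term, start with $r_u=E_u$ for all $u$. While some $u$ has $\sum_v\omega_v\langle r_v,r_u\rangle^2>\sigma^4$, record $y=r_u$ and replace every $r_v$ by $r_v-\langle r_v,y\rangle y$. Inductively $\|y\|\le1$, so $\|r_v\|^2$ drops by at least $\langle r_v,y\rangle^2$. Since $\sum_v\omega_v\|r_v\|^2\le1$ initially, at most $\sigma^{-4}$ vectors $y_i$ are recorded. Put all $(\pm y_i,0)$ on the list.

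At the end, $E_u=r_u+\sum_ic_{ui}y_i$ with $|c_{ui}|\le1$. By the Cauchy–Schwarz inequality and the stopping rule,
$$\Bigl\|\sum_u\omega_ux_ur_u\Bigr\|^2\le\sum_{u,v}\omega_u\omega_v|\langle r_u,r_v\rangle|\le\sigma^2 .$$
So the last term of (4) is at most $\sigma+\sum_i|\langle y_i,x-p\rangle|$. If the first two terms are both below $\sigma$, then $\sum_i|\langle y_i,x-p\rangle|>\sigma$, and some summand exceeds $\sigma^5$. ∎

To obtain (1), the measure $\omega$ must reflect where $p$ pays its deficiency, and this changes as $p$ changes. We control the changes by an entropy. For $z=(p,D)\in K_0$, define a probability vector $\nu(z)$ on $\bar A\cup\{*\}$ by
$$\nu_e(z)=\lambda_es_e(p)/B,\qquad \nu_*(z)=1-f(p)/B .$$
The map $\nu$ is affine. For a non-empty polytope $K\subseteq K_0$, let $\nu^K$ maximize the entropy $\operatorname{Ent}(\nu)=-\sum_i\nu_i\ln\nu_i$ over $\nu(K)$. Entropy is strongly concave in the $\ell_1$ norm (Pinsker's inequality), so
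$$\operatorname{Ent}(\nu(z))\le\operatorname{Ent}(\nu^K)-\tfrac12\|\nu(z)-\nu^K\|_1^2\qquad\text{for } z\in K. \tag{5}$$

**PROCEDURE Scatter$(k,B)$**

**Step 0:** Set $K=K_0$.

**Step 1:** If $K$ is empty, abandon this branch. Otherwise begin a *phase*. Compute a rational probability vector $\bar\nu$ with $\|\bar\nu-\nu^K\|_1\le1/(2\ell)$. Let $\omega$ be the probability vector on $V$ with $\omega_v$ proportional to $\mu_v+\sum_{e\ni v}\bar\nu_e$.

**Step 2:** Let $K'=\{z\in K:\|\nu(z)-\bar\nu\|_1\le1/\ell\}$. If $K'$ is empty, go to Step 1. Otherwise compute $z=(p,D)\in K'$ minimizing $\|z\|^2$.

**Step 3:** If $p$ is $\omega$-scattered, apply Lemmas 4 and 5, output the closed set, and end this branch.

**Step 4:** Otherwise open one branch for each vector $a$ of Lemma 6. Round the coefficients of the affine function $z'\mapsto\langle a,z'-z\rangle$ to $O(\log(n/\eta))$ bits, obtaining a function $\phi$ that differs from it by at most $\sigma^5/4$ on the unit cube. Add the inequality $\phi\ge3\sigma^5/4$ to $K$, and go to Step 2.

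**Lemma 7.** *The procedure runs in time $n^{\operatorname{poly}(1/\eta)}$ times a polynomial in the input size. If some closed set $X^*$ has $f(X^*)\le B$ and $|\mu(X^*)-k|\le\eta$, then it outputs a closed set $X$ with $f(X)\le(1+15\eta)B$ and $|\mu(X)-k|\le5\eta$.*

*Proof.* We first check that Lemma 5 applies in Step 3. The normalizing sum for $\omega$ is at most 3. So each set of Lemma 4 has $\mu$-measure at most $6/\ell\le\eta^3$. The arcs with an end in $Z$ have $\bar\nu$-measure at most $6/\ell$, and hence $\nu(z)$-measure at most $7/\ell=\eta^4$. This is (1). Every output therefore has the stated quality.

Next consider one phase. A point $z'\in K'$ that survives Step 4 has $\langle a,z'-z\rangle\ge\sigma^5/2$. Since $z$ minimizes the norm over the convex set $K'$,
$$\|z'\|^2\ge\|z\|^2+\|z'-z\|^2\ge\|z\|^2+\sigma^{10}/4 .$$
Squared norms are at most 2. So along any branch, a phase executes Step 4 only $O(\sigma^{-10})$ times.

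When a phase ends with $K'$ empty, every remaining $\nu(z)$ is at $\ell_1$ distance more than $1/(2\ell)$ from that phase's entropy maximizer. By (5), the maximum entropy has dropped by at least $1/(8\ell^2)$. It starts at no more than $\ln(|\bar A|+1)$, so a branch has $O(\ell^2\log n)$ phases. The search tree thus has depth $\operatorname{poly}(1/\eta)\log n$ and degree $\operatorname{poly}(1/\eta)$, and its size is $n^{\operatorname{poly}(1/\eta)}$.

By (5), Step 1 only needs to maximize the entropy within $1/(8\ell^2)$. This is a linear program once $-t\ln t$ is replaced by a concave piecewise linear approximation with polynomially many pieces. Step 2 is a convex quadratic program, solvable exactly in polynomial time [9]. Each round in Lemma 6 multiplies bit lengths by at most a constant. The rounding in Step 4 prevents them from growing along a branch.

Finally, $z^{X^*}\in K_0$. By Lemma 6, at every execution of Step 4 some branch keeps $z^{X^*}$ in $K$. The branch that always does so is never abandoned, so it ends in Step 3. ∎

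### 2.5. Approximating the points beneath the hull

**Theorem 1.** *Let $G$ be an $n$-vertex digraph stacked over a planar graph, with integer costs $w$ and a rational probability vector $\mu$, and let $0<\varepsilon\le1$. In deterministic time $n^{\operatorname{poly}(1/\varepsilon)}$ times a polynomial in the input size, one can compute a list of closed sets with the following property. For every closed set $X^*$, some listed $X$ has*
$$|\mu(X)-\mu(X^*)|\le\varepsilon,\qquad f(X)\le(1+\varepsilon)f(X^*).$$

*Proof.* Take $\eta=1/\lceil18/\varepsilon\rceil$. Run the procedure for all $k\in\{0,\eta,2\eta,\dots,1\}$ and all $B=\frac12(1+\eta)^i$, $i\ge0$, up to the first value exceeding $\sum_v|w(v)|$. A suitable $k$ gives a volume error of at most $6\eta$.

If $f(X^*)\ge1$, some $B$ lies in $[f(X^*),(1+\eta)f(X^*)]$, and $(1+15\eta)(1+\eta)\le1+\varepsilon$. If $f(X^*)=0$, then $B=\frac12$ gives $f(X)<1$, and so $f(X)=0$. ∎

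Applying Theorem 1 to the digraph of Section 2.1, with $\mu$ uniform, gives our main result.

**Theorem 2.** *Given a 3-D grid of $n$ voxels with arbitrary smoothness parameters and integer costs, one can compute, within the time bound of Theorem 1, a list of smooth lower-half regions with the following property. For every smooth lower-half region $R^*$, some listed $R$ has*
$$\bigl||R|-|R^*|\bigr|\le\varepsilon n,\qquad \beta_{\max}-\beta(R)\le(1+\varepsilon)\bigl(\beta_{\max}-\beta(R^*)\bigr).$$

The next two corollaries concern the same class of regions. We assume that ratios can be compared in polynomial time, and we return the listed region of best ratio.

**Corollary 1.** *Suppose that all net-costs are negative, and that $g\not\equiv0$ is non-negative and concave on $[0,n]$. For fixed $0<\varepsilon\le1/2$, one can find in polynomial time a region $R$ such that $|\alpha(R)|\le(1+\varepsilon)|\alpha(R^*)|$ for every region $R^*$ with $\varepsilon n\le|R^*|\le(1-\varepsilon)n$.*

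*Proof.* Use Theorem 2 with accuracy $\varepsilon^2/4$, and let $R$ be the listed region for $R^*$. Since $|\beta|=|\beta_{\max}|+f$, we have $|\beta(R)|\le(1+\varepsilon^2/4)|\beta(R^*)|$. Concavity and non-negativity give $g(|R|)\ge(1-\varepsilon/4)g(|R^*|)$. Dividing proves the claim. ∎

If $g$ varies slowly, we need no assumption on concavity, sign or volume.

**Corollary 2.** *Fix $C$ and $\varepsilon>0$. Suppose that $g>0$ and $|\ln g(k)-\ln g(k')|\le C|k-k'|/n$ for all $k,k'\in[0,n]$. Then one can find in polynomial time a region $R$ with $\alpha(R)\ge\alpha^*-\varepsilon|\alpha^*|$.*

*Proof.* Let $R^*$ be optimal. If $\beta_{\max}\le0$, then $f(R^*)\le|\beta(R^*)|$. Otherwise optimality gives $\beta(R^*)\ge e^{-C}\beta_{\max}$. In both cases $f(R^*)\le e^C|\beta(R^*)|$. Theorem 2 with accuracy $\varepsilon'$ gives $\beta(R)\ge\beta(R^*)-\varepsilon'e^C|\beta(R^*)|$, and it changes $g$ by a factor of at most $e^{C\varepsilon'}$. Take $\varepsilon'$ small enough. ∎

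Theorem 1 also allows slopes to be penalized rather than merely bounded.

**Corollary 3.** *Consider labelings $S:V(H)\to[1..N]$ of a planar graph $H$, with energy*
$$\mathcal E(S)=\sum_x\phi_x(S_x)+\sum_{xy\in E(H)}\phi_{xy}(S_x,S_y).$$
*Suppose the terms are given by integer tables and each $\phi_{xy}$ is submodular. Let $m$ be a rational probability vector on $V(H)$. For fixed $\varepsilon$, one can compute in polynomial time a list that contains, for every $S^*$, a labeling $S$ with $|m\cdot S-m\cdot S^*|\le\varepsilon(N-1)$ and $\mathcal E(S)-\min\mathcal E\le(1+\varepsilon)(\mathcal E(S^*)-\min\mathcal E)$.*

*Proof.* Represent $S_x$ by the chain of indicators $[S_x\ge i]$, $2\le i\le N$, each of volume $m_x/(N-1)$. By submodularity, $-\mathcal E$ is an affine function of these indicators plus products $[S_x\ge i][S_y\ge j]$ with non-negative coefficients. Use the linear coefficients as vertex costs.

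For each product, add a vertex of volume 0 whose cost is its coefficient, with arcs to its two factors. Give it a new column adjacent to $x$ and $y$, which preserves planarity. A closed set $X$ that induces $S$ has $f(X)\ge\mathcal E(S)-\min\mathcal E$, with equality for the largest such $X$. Now apply Theorem 1. ∎

With two labels, no unary terms and symmetric cut costs, this recovers [5, Theorem 1.3].

## 3. Hardness for Coupled Surfaces and for Dimension Four

With two surfaces, each column carries two chains and (S2) fails. In 4-D, the domain is no longer planar. In either case two independent signals can cross, and one construction exploits this for both.

Let $T_1,\dots,T_M\subseteq[1..m]$, and let $L\ge2$ be an integer. On the rectangle $[1..Lm]\times[1..2M]$ we prescribe the allowed values of two offset functions $o_1$ and $o_2$:

* On the line $x=Li$, which represents the element $i$, allow $o_1\in\{-2,2\}$. Off these lines, $o_1=0$.
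* On the line $y=2j$, which represents the set $T_j$, allow $o_2\in\{-2,3\}$ at the points $(Li,2j)$ with $i\in T_j$, and $o_2\in\{-2,2\}$ elsewhere. Off these lines, $o_2=0$.

For two surfaces in 3-D, use height 14, with $S_1=3+o_1$, $S_2=11+o_2$, $\Delta_1=\Delta_2=3$, $\delta^l=4$ and $\delta^u=12$. For one surface in 4-D, use two copies of the rectangle and height 6, with $S(x,y,i)=3+o_i(x,y)$ and $(\Delta_1,\Delta_2,\Delta_3)=(3,3,4)$.

A voxel is *allowed* if it arises from an allowed offset. Give on-surface cost $-2m$ to all other voxels. On each element line, give on-surface cost $-1$ to one voxel with $o_1=2$. All remaining costs are 0. Call a region *legal* if its surfaces use only allowed voxels.

**Lemma 8.** *In both constructions, the legal regions correspond to the pairs $I\subseteq[1..m]$, $J\subseteq[1..M]$ with $T_j\subseteq I$ for all $j\in J$. Such a region has $f(R)=|I|$, satisfies $n/14\le|R|\le13n/14$, and has volume*
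$$|R|=V_0+4Lm|J|+\sum_{j\in J}|T_j|\mp8M|I|, \tag{6}$$
*where $V_0$ is a constant and the sign is minus for two surfaces. Every other region has $f(R)\ge2m$.*

*Proof.* In the two-surface case, the allowed heights lie in the bands $[1..5]$ and $[9..14]$. A legal surface cannot step between the bands. The column $(1,1)$ allows only the heights 3 and 11, so $S_1$ lies in the lower band and $S_2$ in the upper.

In both constructions, smoothness now says exactly that each line is entirely low (offset $-2$) or entirely high. Let $I$ and $J$ index the high lines. The remaining constraint is $|o_2-o_1|\le4$. It excludes only $(o_1,o_2)=(-2,3)$, that is, $j\in J$ together with $i\in T_j\setminus I$. The all-low region shows that $\beta_{\max}=0$. The formulas and bounds follow by summing over the columns. ∎

Next we make the ratio favor a prescribed volume $k_0$, where $0<k_0<n$. Write $y=|R|/n$, $y_0=k_0/n$ and $g_0(y)=\sqrt{y(1-y)}$. For a rational $\psi>0$, put
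$$\beta'(R)=-\bigl[y(1-y_0)+y_0(1-y)\bigr]-\psi f(R).$$
This is again a net-cost: the bracket is affine in $|R|$, so it is realized by uniform shifts of $c$ and $b$. It is always negative, and scaling makes the costs integers. With $g(k)=\sqrt{k(n-k)}$, the ORD problem for $\beta'$ is to minimize $\Phi(R)=-\beta'(R)/g_0(y)$.

**Lemma 9.** *If $|R^*|=k_0$, then $\Phi(R^*)=2g_0(y_0)+\psi f(R^*)/g_0(y_0)$. If moreover $\Phi(R)\le\Phi(R^*)+\tau$, then*
$$(y-y_0)^2+\frac{\psi f(R)}{g_0(y)}\le\frac{\psi f(R^*)}{g_0(y_0)}+\tau .$$

*Proof.* Let $\Theta$ be the bracket divided by $g_0(y)$. Expanding gives
$$\Theta^2=4g_0(y_0)^2+\frac{(y-y_0)^2}{y(1-y)}\ge4g_0(y_0)^2+4(y-y_0)^2 .$$
Since $2g_0(y_0)\le1$, it follows that $\Theta\ge2g_0(y_0)+(y-y_0)^2$, with equality at $y=y_0$. Both claims follow. ∎

We use the following consequence of Khot's quasi-random PCP theorem [7]. For every $\iota>0$ there are an integer $q$ and a randomized reduction running in time $2^{O(s^\iota)}$. It maps a SAT formula of size $s$ to sets $T_1,\dots,T_M\subseteq[1..m]$, each of size at most $q$, so that with high probability:

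* if the formula is satisfiable, some set of $m/2$ elements contains at least $\frac32\,2^{-q}M$ of the $T_j$;
* otherwise, every set of $m/2$ elements contains at most $\frac98\,2^{-q}M$ of the $T_j$.

**Theorem 3.** *Consider the negative-ratio ORD problem with $g(k)=\sqrt{k(n-k)}$, for coupled-surfaces-bounded regions in 3-D or for smooth lower-half regions in 4-D.*

*(a) The problem is NP-hard, even when all sides of the grid are equal.*

*(b) Allow arbitrary side lengths. Suppose that for every fixed $\varepsilon>0$, a polynomial-time algorithm finds a ratio within a factor $1+\varepsilon$ of the best ratio among regions of volume between $n/14$ and $13n/14$. Then $\mathrm{NP}\subseteq\bigcap_{\iota>0}\mathrm{BPTIME}(2^{s^\iota})$.*

*Proof.* (a) We decide whether a graph on $[1..m]$ has a clique of size $h\le m$. Let the $T_j$ be its edges, and take $L=2M$. Pad the grid to a cube, giving the new columns offset 0 and allowing none of the new heights. The correspondence of Lemma 8 and formula (6) remain valid. Since $4Lm+2>8Mm$, the volume of a legal region determines both $|I|$ and $|J|$.

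Let $k_0$ be the value of (6) for $|I|=h$ and $|J|=\binom h2$. If $k_0\notin(0,n)$, there is no clique. Otherwise take $\psi=1/(2mn^3)$.

Suppose a clique exists, and let $R^*$ be its region. Apply Lemma 9 to an optimal $R$, with $\tau=0$. As $g_0(y_0)\ge1/n$, we get $(y-y_0)^2<1/n^2$, so $|R|=k_0$. The lemma then gives $f(R)\le h$. Hence $R$ is legal, and its set $I$ is a clique of size $h$. So inspecting an optimal region decides the instance.

(b) Fix $\iota$, take Khot's sets, and put $\varepsilon_0=2^{-q}/100$ and $L=1/\varepsilon_0$. Let $\psi=\varepsilon_1/m$, for a small rational constant $\varepsilon_1\le1$. For every $k_0$, run the assumed algorithm on $\beta'$ with factor $1+\varepsilon_1^2/3$. Accept if some output is legal and has
$$|I|\le(1+\varepsilon_0)m/2,\qquad |J|\ge1.4\cdot2^{-q}M .$$

Suppose the formula is satisfiable. Let $R^*$ be a legal region with $|I^*|=m/2$ and $|J^*|\ge\frac32\,2^{-q}M$, and consider the run with $k_0=|R^*|$. Here $g_0(y_0)\ge1/4$ and $\Phi(R^*)\le3$. So Lemma 9 applies to the output $R$ with $\tau=\varepsilon_1^2$, and gives
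$$(y-y_0)^2\le3\varepsilon_1,\qquad f(R)\le\frac m2\Bigl(\frac{g_0(y)}{g_0(y_0)}+\varepsilon_1\Bigr).$$
For $\varepsilon_1$ small enough in terms of $\varepsilon_0$, we obtain $|y-y_0|\le\varepsilon_0$ and $f(R)\le(1+\varepsilon_0)m/2$. In particular, $R$ is legal. Since $n\le28LmM$, formula (6) yields
$$4Lm\,\bigl||J|-|J^*|\bigr|\le28\varepsilon_0LmM+9mM .$$
Thus $|J|\ge|J^*|-10\varepsilon_0M\ge1.4\cdot2^{-q}M$, and we accept.

Conversely, suppose we accept. Enlarge $I$, if necessary, to have $m/2$ elements. A random subset of $I$ of size $m/2$ omits each element with probability at most $\varepsilon_0$. So it contains each $T_j$, $j\in J$, with probability at least $1-q\varepsilon_0\ge0.99$. Some set of $m/2$ elements therefore contains more than $\frac98\,2^{-q}M$ of the $T_j$. If the reduction succeeded, the formula is satisfiable. The total time is $2^{O(s^\iota)}$, and $\iota$ was arbitrary. ∎

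The proof of Corollary 1 does not depend on the class of regions. So, under the same complexity assumption, Theorem 2 extends to neither of these two classes.

## 4. Conclusion

When the optimal ratio is non-negative, the convex hull solves the ORD problem for both classes of regions in every dimension. A negative optimum separates the cases. For one surface in 3-D, the crossing property gives a bicriteria approximation scheme for all points beneath the hull. With a second surface or a fourth dimension, the problem is NP-hard and, under the assumption of Theorem 3(b), has no such scheme.

Our scheme has two limitations. Its volume error is additive, so for a general concave $g$ it gives no ratio guarantee against regions that occupy a vanishing fraction of the grid, or almost all of it. Also, the exponent of its running time is far too large for practical use. It would be interesting to reduce the volume error to $\varepsilon\min(|R^*|,n-|R^*|)$, and to remove the dependence of the exponent on $\varepsilon$.
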